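\documentclass[11pt]{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\s}[1]{\mathbf{#1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wZ}{\widetilde{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\title{A Hautus Test for Systems with Time-Varying Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We extend the Hautus test to homogeneous polynomial control systems with arbitrary time-varying inputs. The central result is an equilibrium theorem: polynomial equations $P_j(x,\dot x)=0$, homogeneous in each argument, have a nonconstant complex solution if and only if the equations $P_j(x,x)=0$ have a nonzero complex root. For a linear system depending polynomially on a parameter, it follows that the rank of the observability or controllability Gramian along any bounded measurable parameter trajectory is at least the smallest Kalman rank at a frozen parameter, complex values and values at infinity included. We apply the test to abnormal costates of discrete-time systems on matrix Lie groups. For small steps, unconstrained controls, a constraint on the final state, and costs of energy type, one rank condition gives exact penalization, calmness, and the maximum principle in normal form. These hold on every horizon, with constants independent of the mesh, and at abnormal controls as well. On a compact simple group of rank $r$, the condition holds for almost every system with $m$ inputs if $m(m-1)/2\ge r$, and for none if $m(m+1)/2<r$.
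\end{abstract}

\section{Introduction}

The test of Hautus \cite{hautus} states that a system $\dot x=Ax$, $y=Cx$ is unobservable exactly when an eigenvector of $A$ lies in the kernel of $C$. Once $A$ and $C$ depend on a time-varying input, the test is known to break down: a system may be observable for each constant input and unobservable for a varying one. A given smooth input can be checked by differentiating the output \cite{silverman}, but it is much harder to decide whether a system is observable for \emph{all} inputs. For a single output this was settled through normal forms \cite{williamson,gauthier-bornard}. With more outputs than inputs there are genericity theorems \cite{gauthier-kupka,balde-jouan}, which rest on transversality and do not tell us whether a particular system is among the good ones. The question is basic to output feedback \cite{brivadis} and to the stability of switched systems \cite{bjn}.

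The same difficulty appears in optimal control. Kipka and Gupta \cite{kipka-gupta} obtain exact penalization, calmness, and a maximum principle with nonzero cost multiplier for discrete-time problems on manifolds. They do so under a constraint qualification, strict normality, which excludes abnormal costates along the optimal control. Since that control is not known in advance, one would like a condition on the system alone. On a Lie group an abnormal costate is an unobservable state of a bilinear system, so we again face a question about all inputs at once.

In this paper we show that, for homogeneous polynomial systems, constant inputs do answer such questions, provided that they range over complex projective space.

\subsection{Organization and Contributions}

In Section \ref{sec:equilibrium} we prove the equilibrium theorem, Theorem \ref{thm:equilibrium}, and deduce a Hautus test for systems that are homogeneous polynomials in the state and in the input, Theorem \ref{thm:hautus}. The test is necessary and sufficient for complex inputs, and therefore sufficient for real ones.

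Theorem \ref{thm:equilibrium} resembles the fixed point theorem for inward maps of compact convex sets \cite{halpern} and the equilibrium theorem of viability theory \cite{aubin}, with algebraic sets in place of convex ones. In the absence of inputs, Theorem \ref{thm:hautus} amounts to the known fact that an invariant subvariety of a one-dimensional foliation of projective space contains a singular point (see \cite{jouanolou,esteves} for results of this kind). The curvature computation in our proof is Bott's vanishing argument \cite{bott,baum-bott}. What we add is that this argument can be carried out on a possibly singular correspondence obtained from a single trajectory, so that the input needs no regularity and no feedback law has to be given.

Section \ref{sec:applications} contains applications to systems theory. Theorem \ref{thm:kalman} bounds the rank of a time-varying Gramian from below by frozen Kalman ranks. Theorem \ref{thm:bilinear} characterizes the bilinear systems, with any numbers of inputs and outputs, that are observable for all complex inputs and remain so under perturbation. We know of no earlier criterion of this kind.

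In Sections \ref{sec:penalization} and \ref{sec:pmp} we return to discrete-time optimal control, on a matrix Lie group with unconstrained controls, small steps, and a constraint on the final state. We show that a second-order form of the test can replace strict normality. The use of Goh's variations \cite{goh}, and the principle that a large Morse index yields openness, normal multipliers, and Lipschitz values, are classical \cite{agrachev-sarychev,arutyunov,agrachev-lee}. Our contribution is to verify the index condition for all controls by a finite test, and to obtain constants that do not depend on the mesh. Theorem \ref{thm:generic} determines, to within one, the number of inputs for which the test holds generically on a compact simple group. It is a counterpart of the genericity theorems of \cite{agrachev-gauthier,cjt}, whose proofs perturb vector fields freely and are not available in the finite-dimensional family of invariant systems.

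\subsection{Definitions, Notations, and Standing Assumptions}

\begin{definition}
A \emph{partition} of $[0,T]$ is a sequence $0=t_0<\dots<t_n=T$. Its \emph{steps} are $h_i:=t_{i+1}-t_i$ and its \emph{mesh} is $\max_i h_i$.
\end{definition}

A control sequence $\s u=(u_i)_{i=0}^{n-1}$ in $\R^m$ is identified with the function equal to $u_i$ on $[t_i,t_{i+1})$. These functions form a subspace $\cU$ of $L^2:=L^2([0,T];\R^m)$, whose norm we write as $\|\cdot\|$.

We often use the following consequence of the Gronwall and Arzel\`a--Ascoli theorems. If the coefficients of a linear differential equation converge weakly in $L^2$, then its fundamental matrices converge uniformly.

\textbf{Standing Assumptions:} \emph{In Sections \ref{sec:equilibrium} and \ref{sec:applications}, states and inputs lie in finite-dimensional complex vector spaces; real systems are a special case. In Sections \ref{sec:penalization} and \ref{sec:pmp}, controls are real and $G$ is a closed connected matrix group of dimension $d$, with Lie algebra $\g$ and a right-invariant Riemannian metric.}

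\subsubsection{Algebraic Geometry}

We write $\PP(W)$ for the projective space of $W$ and $[x]$ for the line through $x\ne0$. A subset of a product of projective spaces is \emph{algebraic} if it is defined by polynomials homogeneous in each group of variables. We use the following standard facts, for which see \cite{griffiths,mumford}.

A nonempty family of algebraic sets has a minimal member. Projections along a projective factor, and morphisms defined on projective algebraic sets, take algebraic sets to algebraic sets. A projective algebraic set of dimension $k$ meets any $k$ hyperplanes simultaneously. If $\pi:\wZ\to Z$ is a surjective morphism of irreducible sets, then each fibre has dimension at least $\dim\wZ-\dim Z$. If moreover the two dimensions agree, then on a dense Zariski open set of smooth points $\pi$ is a local biholomorphism into the smooth part of $Z$.

We also need Stokes' theorem for analytic varieties \cite[Chapter 0, Section 2]{griffiths}:

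\begin{theorem}\label{thm:stokes}
If $Z$ is a compact analytic subvariety of pure dimension $k\ge1$ in a complex manifold and $\alpha$ is a smooth $(2k-1)$-form on that manifold, then the integral of $d\alpha$ over the smooth part of $Z$ is zero.
\end{theorem}

\section{An Equilibrium Theorem for Algebraic Constraints}
\label{sec:equilibrium}

Our first result concerns a curve whose position and velocity are tied by homogeneous equations.

\begin{theorem}\label{thm:equilibrium}
Let $\Gamma\subset\PP(W)\times\PP(W)$ be algebraic and let $x:[0,T]\to W$. Suppose that for uncountably many $t$ the derivative $\dot x(t)$ exists, $x(t)$ and $\dot x(t)$ are nonzero, and
\begin{equation}\label{eq:inclusion}
([x(t)],[\dot x(t)])\in\Gamma .
\end{equation}
Then $\Gamma$ meets the diagonal of $\PP(W)\times\PP(W)$.
\end{theorem}

Conversely, a point $([x_0],[x_0])\in\Gamma$ gives the solution $e^tx_0$ of \eqref{eq:inclusion}. A nonconstant absolutely continuous curve has $x\ne0$ and $\dot x\ne0$ on a set of positive measure. Thus equations $P_j(x,\dot x)=0$, homogeneous in each argument, have a nonconstant absolutely continuous solution exactly when the equations $P_j(x,x)=0$ have a nonzero root. Their consistency is decided without differentiating them, however overdetermined they may be.

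\begin{proof}
Let $\cT$ be the set of times in the statement, and for $Z\subset\PP(W)$ put $\cT_Z:=\{t\in\cT:[x(t)]\in Z\}$. Choose $Z$ minimal among the algebraic sets for which $\cT_Z$ is uncountable. Since a union of two countable sets is countable, $Z$ is irreducible. Let $k:=\dim Z$ and let $\pi$ denote projection onto the first factor.

Let $\Gamma_1$ be the set of $([x],[y])\in\Gamma$ such that $[x]\in Z$ and $dP(x)y=0$ for every homogeneous polynomial $P$ vanishing on $Z$. This set is algebraic. If $t$ is a non-isolated point of $\cT_Z$, then $P\circ x$ vanishes at $t$ and along a sequence tending to $t$, so $dP(x(t))\dot x(t)=0$. Hence $[x(t)]\in\pi(\Gamma_1)$. Only countably many points of $\cT_Z$ are isolated, and so minimality of $Z$ gives $\pi(\Gamma_1)=Z$.

Now choose $\wZ$ minimal among the algebraic subsets of $\Gamma_1$ that project onto $Z$. It is irreducible because $Z$ is. We claim that $\dim\wZ=k$. Otherwise every fibre of $\pi:\wZ\to Z$ has positive dimension, and so meets $Z\times H$ for every hyperplane $H\subset\PP(W)$. Taking $H$ to miss the second coordinate of some point of $\wZ$, we obtain a smaller set $\wZ\cap(Z\times H)$ that projects onto $Z$, a contradiction.

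The theorem is therefore a consequence of the following lemma.

\begin{lemma}
Let $Z\subset\PP(W)$ and $\wZ\subset Z\times\PP(W)$ be irreducible of the same dimension $k$, with $\pi(\wZ)=Z$. Suppose that $y$ is tangent at $x$ to the cone over $Z$ whenever $([x],[y])\in\wZ$ and $[x]$ is a smooth point of $Z$. Then $\wZ$ meets the diagonal.
\end{lemma}

\begin{proof}
If $k=0$ the cone is the line $\C x$, so $[y]=[x]$. Let $k\ge1$, and suppose that $\wZ$ lies in the complement $\cO$ of the diagonal.

Fix a Hermitian product on $W$, linear in its first argument, and let $\Pi_y$ be the orthogonal projection onto $y^\perp$. On $\cO$ we have $\Pi_yx\ne0$. Using a local holomorphic lift $x$ of the first coordinate, define smooth $(1,0)$-forms
\begin{equation*}
\sigma:=\frac{\langle dx,\Pi_yx\rangle}{|\Pi_yx|^2},\qquad
\sigma_0:=\frac{\langle dx,x\rangle}{|x|^2}=\partial\log|x|^2 .
\end{equation*}
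Replacing $x$ by $\varphi x$, with $\varphi$ holomorphic and nowhere zero, adds $d\varphi/\varphi$ to both. Hence $\beta:=\sigma-\sigma_0$, $\Omega:=d\sigma$, and $\Omega_0:=d\sigma_0$ are defined on all of $\cO$. The last two are closed, and
\begin{equation*}
\Omega^k-\Omega_0^k=d\Big(\beta\wedge\sum_{j=0}^{k-1}\Omega^j\wedge\Omega_0^{k-1-j}\Big).
\end{equation*}
Let $\wZ^\circ$ be a dense Zariski open set of smooth points on which $\pi$ is a local biholomorphism into the smooth part of $Z$. Its complement in $\wZ$ has measure zero. The form $\Omega_0$ is a nonzero constant multiple of the pullback under $\pi$ of the Fubini--Study form, so $\Omega_0^k$ is a nonzero constant multiple of a positive volume form on $\wZ^\circ$. Theorem \ref{thm:stokes} now gives
\begin{equation}\label{eq:degree}
\int_{\wZ^\circ}\Omega^k=\int_{\wZ^\circ}\Omega_0^k\ne0 .
\end{equation}

We show that $\Omega^k$ vanishes on $\wZ^\circ$. Take local holomorphic coordinates $z_1,\dots,z_k$ there, and holomorphic lifts $x(z)$ and $y(z)$. The vectors $x,\partial x/\partial z_1,\dots,\partial x/\partial z_k$ form a basis of the tangent space to the cone over $Z$. By hypothesis,
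\begin{equation*}
y=ax+\sum_{j=1}^k b_j\frac{\partial x}{\partial z_j}
\end{equation*}
with holomorphic coefficients. The vector $b=(b_j)$ is nowhere zero because $[y]\ne[x]$. Write $\sigma=\sum_j\sigma^j\,dz_j$ in these coordinates. Since $\langle y,\Pi_yx\rangle=0$ and $\langle x,\Pi_yx\rangle=|\Pi_yx|^2$,
\begin{equation*}
\sum_{j=1}^k b_j\sigma^j=\frac{\langle y-ax,\Pi_yx\rangle}{|\Pi_yx|^2}=-a .
\end{equation*}
Differentiating with respect to $\bar z_l$ gives $\sum_jb_j\,\partial\sigma^j/\partial\bar z_l=0$ for every $l$. Thus the matrix $(\partial\sigma^j/\partial\bar z_l)$ is singular, which means that $(\bar\partial\sigma)^k=0$. Finally, $\Omega=\partial\sigma+\bar\partial\sigma$, and every term of $\Omega^k$ containing the $(2,0)$-form $\partial\sigma$ has more than $k$ factors $dz_j$. Hence $\Omega^k=0$, contradicting \eqref{eq:degree}.
\end{proof}

Since $\wZ\subset\Gamma$, the theorem follows.
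\end{proof}

\subsection{Systems with Inputs}

Let $f:W\times V\to W$ be a polynomial map, homogeneous of degree $a\ge0$ in the state and of degree $b\ge0$ in the input. Let $\Sigma\subset\PP(W)\times\PP(V)$ be algebraic. The equations of $\Sigma$ may express the vanishing of outputs, as well as pure state, pure input, or mixed constraints.

\begin{theorem}[Hautus Test]\label{thm:hautus}
The following are equivalent.
\begin{enumerate}
\item[(i)] For some $T>0$ there are an absolutely continuous $x:[0,T]\to W\setminus\{0\}$ and a function $u:[0,T]\to V\setminus\{0\}$ such that, on a set of positive measure,
\begin{equation*}
\dot x(t)=f(x(t),u(t)),\qquad([x(t)],[u(t)])\in\Sigma .
\end{equation*}
\item[(ii)] There are $([x_0],[c])\in\Sigma$ and $\lambda\in\C$ with $f(x_0,c)=\lambda x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given (ii), take $u\equiv c$ and $x(t)=\rho(t)x_0$, where $\dot\rho=\lambda\rho^a$, $\rho(0)=1$, and $T$ is small.

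Suppose that (ii) fails. Taking $\lambda=0$ shows that $f$ has no zero on $\Sigma$, so $([x],[c])\mapsto([x],[f(x,c)])$ is a morphism on $\Sigma$. Its image $\Gamma$ is algebraic and misses the diagonal. Theorem \ref{thm:equilibrium} then rules out (i).
\end{proof}

\section{Applications}
\label{sec:applications}

We now apply Theorem \ref{thm:hautus} to ($i$) linear parameter-varying systems and ($ii$) bilinear and switched systems. Optimal control is taken up in Section \ref{sec:penalization}.

\subsection{Parameter-Varying Systems and the Kalman Rank}

Let $\Theta\subset\PP(V)$ be a nonempty algebraic set. Let $A(\theta)$ be a $d\times d$ matrix and $C(\theta)$ a $p\times d$ matrix, each a homogeneous polynomial in $\theta\in V$; the two degrees may differ. A \emph{parameter trajectory} is a bounded measurable map $\theta:[0,T]\to V\setminus\{0\}$ with $[\theta(t)]\in\Theta$. Consider
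\begin{equation}\label{eq:lpv}
\dot x=A(\theta(t))x,\qquad y=C(\theta(t))x,
\end{equation}
with fundamental matrix $\Phi$ and Gramian $\mathcal G[\theta]:=\int_0^T\Phi^*C(\theta)^*C(\theta)\Phi\,dt$.

An arbitrary polynomial dependence on $s\in\R^m$ takes this form after homogenizing and setting $\theta=(1,s)$. The points of $\Theta$ with $\theta_0=0$ are then the \emph{values at infinity}.

\begin{theorem}\label{thm:kalman}
For every $T>0$,
\begin{equation}\label{eq:kalman}
\min_{\theta(\cdot)}\ \rank\mathcal G[\theta]=\min_{[c]\in\Theta}\ \rank
\begin{pmatrix}C(c)\\ C(c)A(c)\\ \vdots\\ C(c)A(c)^{d-1}\end{pmatrix},
\end{equation}
where the first minimum is over all parameter trajectories.
\end{theorem}

\begin{proof}
For a constant trajectory the two ranks agree, so the left side is at most the right.

Fix $\theta(\cdot)$ and suppose that $\ker\mathcal G[\theta]$ has a basis $x_1,\dots,x_k$ with $k\ge1$. The nonzero curve $w(t):=\Phi(t)x_1\wedge\dots\wedge\Phi(t)x_k$ in $W:=\Lambda^k\C^d$ satisfies $\dot w=A^{[k]}(\theta)w$, where $A^{[k]}$ is the action of $A$ as a derivation. Regard the Grassmannian of $k$-planes as an algebraic subset of $\PP(W)$. Let $\Sigma$ consist of the pairs $(S,[c])$ in which $S$ is a $k$-plane, $[c]\in\Theta$, and $C(c)S=0$. Then $([w(t)],[\theta(t)])\in\Sigma$ for almost every $t$.

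Theorem \ref{thm:hautus} gives $(S,[c])\in\Sigma$ such that the line $\Lambda^kS$ is invariant under $A^{[k]}(c)$. This means that $A(c)S\subset S$. Hence $S$ lies in the kernel of the Kalman matrix at $c$, whose rank is therefore at most $d-k$.
\end{proof}

Applying the theorem to $(-A^\top,B^\top)$ gives the corresponding statement for the controllability Gramian of $\dot x=A(\theta)x+B(\theta)v$. In particular, if $(A(c),B(c))$ is controllable for every $[c]\in\Theta$, then this system is controllable on every interval along every parameter trajectory, however fast the parameter varies.

\begin{remark}
Neither the complex values nor the values at infinity can be omitted, even for real systems. For the first, take
\begin{equation*}
A(\theta)=(\theta_0^2+\theta_1^2)\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad C(\theta)=(\theta_0,\theta_1).
\end{equation*}
This pair is observable for each real $\theta\ne0$, yet $\theta=(\cos t,\sin t)$ and $x=(-\sin t,\cos t)$ give $y\equiv0$. For the second, take $\dot x_1=x_2$, $\dot x_2=0$, $y=x_1-sx_2$. This system is observable for each $s\in\C$, yet $s=t$ and $x=(t,1)$ give $y\equiv0$.
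\end{remark}

\subsection{Bilinear and Switched Systems}

Given $d\times d$ matrices $A_0,\dots,A_m$ and a $p\times d$ matrix $C$, write $A(c):=\sum_{k=0}^mc_kA_k$ and consider
\begin{equation}\label{eq:bilinear}
\dot x=\Big(A_0+\sum_{k=1}^mu^k(t)A_k\Big)x,\qquad y=Cx .
\end{equation}
The system is \emph{observable for} $u$ on $[0,T]$ if $y\equiv0$ there implies $x(0)=0$.

\begin{theorem}\label{thm:bilinear}
The following are equivalent.
\begin{enumerate}
\item[(i)] For all $c\in\C^{m+1}\setminus\{0\}$ and $\lambda\in\C$,
\begin{equation*}
\rank\begin{pmatrix}\lambda I-A(c)\\ C\end{pmatrix}=d .
\end{equation*}
\item[(ii)] Every complex system sufficiently near \eqref{eq:bilinear} is observable for every integrable complex input on every interval.
\end{enumerate}
If $p\ge\min\{d,m+1\}$ these conditions hold outside a proper algebraic set of systems, and otherwise they never hold. When they hold, for all $T,M>0$ there are $\gamma,h_*>0$ such that
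\begin{equation}\label{eq:sampled}
\sum_{i=0}^{n-1}h_i|y(t_i)|^2\ge\gamma|x(0)|^2
\end{equation}
whenever $\|u\|\le M$ and the mesh is at most $h_*$.
\end{theorem}

\begin{proof}
Condition (i) fails exactly when the equations $Cx=0$ and $x\wedge A(c)x=0$ have a solution $([x],[c])\in\PP^{d-1}\times\PP^m$. The systems for which this happens form an algebraic set, so (i) is an open condition. Theorem \ref{thm:hautus}, applied with the nowhere zero input $(1,u(t))$, now shows that (i) implies (ii).

Suppose that (i) fails at $c$. If $c_0\ne0$, the system is unobservable for the constant input $(c_1,\dots,c_m)/c_0$. If $c_0=0$, choose $k$ with $c_k\ne0$ and replace $A_k$ by $A_k-\ve A_0/c_k$. The perturbed system is unobservable for the constant input $(c_1,\dots,c_m)/\ve$. Thus (ii) fails.

For fixed $([x],[c])$, the equations above impose $p+d-1$ independent linear conditions on the system, while $([x],[c])$ varies in dimension $m+d-1$. Hence the exceptional set is proper when $p>m$. It is also proper when $p\ge d$, since $C$ can then be injective. If $p\le m$ and $p<d$, then $\PP^{m+1}\times\PP(\ker C)$ has dimension at least $d$. The $d$ equations $\lambda x-A(c)x=0$ are hyperplane sections in the Segre embedding, so they have a solution $([\lambda:c],[x])$, and necessarily $c\ne0$.

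If \eqref{eq:sampled} failed, there would be inputs with $\|u_j\|\le M$, unit initial states, and partitions with mesh tending to zero, for which the sums tend to zero. Along a subsequence the inputs converge weakly and the states converge uniformly. The limit has $|x(0)|=1$ and $\int_0^T|y|^2\,dt=0$, contrary to (ii).
\end{proof}

For switched systems with a common nonstrict quadratic Lyapunov function, stability was related to observability for all inputs in \cite{bjn}, where observability for real constant inputs appears as a necessary condition. Complex constant inputs give a sufficient one.

\begin{corollary}
Let $A_0,\dots,A_m$ be real, with $R_k:=-(A_k+A_k^\top)$ positive semidefinite. Suppose that for no $c\in\C^{m+1}\setminus\{0\}$ does $A(c)$ have an eigenvector $x$ with $c_kR_kx=0$ for all $k$. Then $\dot x=A(\theta(t))x$ is exponentially stable, uniformly over measurable $\theta$ with values in the standard simplex.
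\end{corollary}

\begin{proof}
We have $\frac{d}{dt}|x|^2=-\sum_k\theta_kx^\top R_kx$. If $|x(1)|=|x(0)|\ne0$, then $\theta_kR_kx=0$ almost everywhere for each $k$, which Theorem \ref{thm:hautus} excludes. So the transition matrix over unit time has norm less than one. By weak compactness, the supremum of these norms over $\theta$ is attained.
\end{proof}

\section{Exact Penalization Without Normality}
\label{sec:penalization}

Fix $B_0,\dots,B_m\in\g$ and write $B(c):=\sum_{k=0}^mc_kB_k$. We study the discrete-time geometric control system
\begin{equation}\label{eq:update}
g_0=I,\qquad g_{i+1}=F_i(g_i,u_i):=g_i\exp\big(h_iB(1,u_i)\big),
\end{equation}
whose update maps factor through the Lie algebra as in \cite[Section 3]{kipka-gupta}. For $u\in L^2$ let $g_u$ solve $\dot g=gB(1,u(t))$ with $g(0)=I$, and put $E(u):=g_u(T)$. For a control sequence we have $E(\s u)=g_n$.

\begin{definition}\label{defn:test}
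System \eqref{eq:update} passes the \emph{second-order Hautus test} if, for all $c\in\C^{m+1}\setminus\{0\}$ and $\lambda\in\C$, the only $\nu\in\g_\C^*$ satisfying $\nu\circ\ad_{B(c)}=\lambda\nu$ and
\begin{equation}\label{eq:outputs}
\nu(B_k)=0\quad(1\le k\le m),\qquad\nu([B_k,B_l])=0\quad(0\le k,l\le m)
\end{equation}
is $\nu=0$.
\end{definition}

This is condition (i) of Theorem \ref{thm:bilinear} for the coadjoint system with outputs \eqref{eq:outputs}. It involves neither the horizon, the cost, nor the constraint.

\subsection{Decrease Condition}

Put $Y_k(t):=\Ad_{g_u(t)}B_k$ and, for $v\in L^2$, $Y_v:=\sum_{k=1}^mv^kY_k$. For $\mu\in\g^*$ define
\begin{equation*}
D_uv:=\int_0^TY_v(t)\,dt,\qquad
Q_{u,\mu}(v):=\iint_{0<s<t<T}\mu\big([Y_v(s),Y_v(t)]\big)\,ds\,dt .
\end{equation*}
The curve $\gamma:=g_{u+v}g_u^{-1}$ solves $\dot\gamma=\gamma Y_v$. Iterating the corresponding integral equation gives
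\begin{equation*}
\log\big(E(u+v)E(u)^{-1}\big)=D_uv+\frac12\iint_{s<t}[Y_v(s),Y_v(t)]\,ds\,dt+O(\|v\|^3).
\end{equation*}
Let $\psi$ be smooth near $E(u)$, and let $\mu$ be the differential at zero of $\xi\mapsto\psi(\exp(\xi)E(u))$. It follows that
\begin{equation}\label{eq:derivatives}
\begin{aligned}
\frac{d}{d\tau}\Big|_{\tau=0}\psi(E(u+\tau v))&=\mu(D_uv),\\
\frac{d^2}{d\tau^2}\Big|_{\tau=0}\psi(E(u+\tau v))&=Q_{u,\mu}(v)\qquad\text{if }D_uv=0 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:index}
Suppose that the second-order Hautus test holds. If $u\in L^2$, $\mu\ne0$, and $\mu\circ D_u=0$ on $L^2$, then $Q_{u,\mu}$ is negative definite on a subspace of dimension $d+1$.
\end{lemma}

\begin{proof}
The nonzero curve $\nu(t):=\mu\circ\Ad_{g_u(t)}$ satisfies $\dot\nu=\nu\circ\ad_{B(1,u)}$, and by hypothesis $\nu(B_k)\equiv0$ for $k\ge1$. Suppose that also $\nu([B_k,B_l])\equiv0$ for all $k,l\ge1$. Differentiating $\nu(B_k)$ then gives $\nu([B_0,B_k])\equiv0$. Thus $\nu(t)$ satisfies \eqref{eq:outputs} for all $t$, contrary to Theorem \ref{thm:bilinear}.

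Hence there are $\tau\in[0,T)$ and $k,l\ge1$ with $\omega:=\mu([Y_k(\tau),Y_l(\tau)])<0$. For small $\delta>0$, take $d+1$ consecutive intervals of length $4\delta$ starting at $\tau$. Let $w_j$ vanish outside the $j$th interval and take the values $e_k/\delta$, $e_l/\delta$, $-e_k/\delta$, $-e_l/\delta$ on its four quarters. Since $Y_k$ and $Y_l$ are continuous and each $w_j$ has mean zero and $L^1$ norm $4$, the quadratic form $a\mapsto Q_{u,\mu}(\sum_ja_jw_j)$ converges to $2\omega|a|^2$ as $\delta\downarrow0$.
\end{proof}

The next theorem takes the place of the strong decrease condition of \cite{kipka-gupta}. Where no decrease is available to first order, a decrease is available to second order.

\begin{theorem}\label{thm:decrease}
Suppose that the second-order Hautus test holds, and let $T,M>0$. There are $\Delta,h_*>0$ with the following property. For every partition of mesh at most $h_*$, every $u\in L^2$ with $\|u\|\le M+1$, and every unit $\mu\in\g^*$, there is a unit vector $\s v\in\cU$ such that
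\begin{equation}\label{eq:decrease}
\mu(D_u\s v)\le-\Delta,\qquad\text{or}\qquad D_u\s v=0\ \text{ and }\ Q_{u,\mu}(\s v)\le-\Delta .
\end{equation}
\end{theorem}

\begin{proof}
If not, there are partitions with mesh tending to zero and spaces $\cU_j$, controls with $\|u_j\|\le M+1$, and unit covectors $\mu_j$, such that $D_j:=D_{u_j}$ and $Q_j:=Q_{u_j,\mu_j}$ satisfy
\begin{equation}\label{eq:no-decrease}
|\mu_j(D_j\s v)|\le\|\s v\|/j\ \text{ on }\cU_j,\qquad
Q_j(\s v)\ge-\|\s v\|^2/j\ \text{ on }\cU_j\cap\ker D_j .
\end{equation}
We may assume that $u_j\to u$ weakly and $\mu_j\to\mu$. Then $g_{u_j}\to g_u$ uniformly, so $D_j\to D_u$ and $Q_j\to Q_{u,\mu}$ in norm. The orthogonal projections $P_j$ onto $\cU_j$ converge strongly to the identity. Hence the first inequality in \eqref{eq:no-decrease} gives $\mu\circ D_u=0$.

The subspace provided by Lemma \ref{lem:index} has dimension greater than that of $\g$, so it contains a unit vector $w_j$ with $D_jP_jw_j=0$. Along a subsequence $w_j\to w$, and then $P_jw_j\to w$. Therefore $Q_j(P_jw_j)\to Q_{u,\mu}(w)<0$, contradicting the second inequality in \eqref{eq:no-decrease}.
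\end{proof}

\subsection{Penalty Functions and Error Bounds}

We write $d_S$ for the Riemannian distance to a nonempty closed set $S\subset G$.

\begin{theorem}\label{thm:penalty}
Suppose that the second-order Hautus test holds, let $\Delta,h_*$ be as in Theorem \ref{thm:decrease}, and let the mesh be at most $h_*$. For every nonempty closed $S\subset G$ the following hold.
\begin{enumerate}
\item[(i)] Let $\|u\|\le M+1$, let $J$ be $C^2$-smooth on $u+\cU$, and let
\begin{equation*}
\kappa\Delta>\max\{\|dJ(u)\|,\|d^2J(u)\|\}.
\end{equation*}
If $u$ is a local minimizer of $J+\kappa\,d_S\circ E$ on $u+\cU$, then $E(u)\in S$.
\item[(ii)] If $\|u\|\le M$ and $d_S(E(u))<\Delta/4$, then there is $\s v\in\cU$ with
\begin{equation*}
E(u+\s v)\in S,\qquad\|\s v\|\le2\sqrt{d_S(E(u))/\Delta}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), suppose that $g:=E(u)\notin S$. The metric is complete, so there is a minimizing geodesic from $g$ to a nearest point $s\in S$. Choose $s'\ne g$ on this geodesic, so close to $g$ that $\psi:=\operatorname{dist}(\cdot,s')+\operatorname{dist}(s',s)$ is smooth near $g$. Then $\psi\ge d_S$ with equality at $g$, and $d\psi(g)$ has norm one. Thus $u$ is a local minimizer of $J+\kappa\,\psi\circ E$.

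Apply Theorem \ref{thm:decrease} to the unit covector $\mu$ corresponding to $d\psi(g)$. By \eqref{eq:derivatives}, the first alternative in \eqref{eq:decrease} makes the first derivative of $J+\kappa\,\psi\circ E$ along $\s v$ negative, and the second alternative makes its second derivative negative. Neither can happen at a local minimizer.

For (ii), let $\s v$ minimize $\frac\Delta4\|\s v\|^2+d_S(E(u+\s v))$ over the closed unit ball of $\cU$. Comparison with zero gives $\frac\Delta4\|\s v\|^2\le d_S(E(u))<\frac\Delta4$. So $\s v$ is an interior point and obeys the stated bound. The first two derivatives of the quadratic term have norm at most $\Delta/2$. Part (i), applied at $u+\s v$ with $\kappa=1$, gives $E(u+\s v)\in S$.
\end{proof}

Taking $S$ to be a point in (ii), we see that $E$ maps each neighborhood of $u$ in $u+\cU$ onto a neighborhood of $E(u)$.

\subsection{Application to Simple Groups}

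We now show that the test is passed with a number of inputs far smaller than the dimension of the group.

\begin{theorem}\label{thm:generic}
Let $\g$ be a compact simple Lie algebra of rank $r$.
\begin{enumerate}
\item[(i)] If $m(m-1)/2\ge r$, the second-order Hautus test holds for all $(B_0,\dots,B_m)$ outside a proper algebraic subset of $\g^{m+1}$.
\item[(ii)] If $m(m+1)/2<r$, it holds for no $(B_0,\dots,B_m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (ii), the solutions of $\nu\circ\ad_{B_0}=0$ form a space of dimension at least $r$, on which \eqref{eq:outputs} imposes at most $m+m(m-1)/2$ linear conditions.

For (i) we complexify, write $\g$ for $\g_\C$, and identify $\g^*$ with $\g$ by the Killing form. The tuples failing the test form an algebraic set. Since real tuples are Zariski dense, it suffices to show that this set is proper. Note that $m\ge2$. If $r=1$, then $B_1,B_2,[B_1,B_2]$ can span $\g$, and we are done. Assume that $r\ge2$.

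For $\nu\ne0$ let $\omega_\nu(X,Y):=\nu([X,Y])$. The kernel of this form is the centralizer $\g_\nu$, and its rank $2s$ is the dimension of the orbit of $\nu$. We use the following facts.
\begin{enumerate}
\item[(a)] The commuting pairs in $\g\times\g$ form a variety of dimension $d+r$ \cite{richardson}.
\item[(b)] There are finitely many nilpotent orbits, and $\nu\in[\g,\nu]$ only if $\nu$ is nilpotent \cite{collingwood}.
\item[(c)] We have $s\ge r$. Indeed, the closure of every orbit in $\PP(\g)$ contains a highest root line, so $2s$ is at least the dimension of the minimal nilpotent orbit. That dimension is $2h^\vee-2$ \cite{wang}, and the dual Coxeter number satisfies $h^\vee\ge r+1$ in every type.
\end{enumerate}
We also need a lemma of linear algebra.

\begin{lemma}\label{lem:isotropic}
In a complex symplectic space of dimension $2s$, the $j$-tuples of pairwise orthogonal vectors have codimension at least $\binom j2$, provided that $j\le s+1$.
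\end{lemma}

\begin{proof}
Isotropic subspaces of dimension $e$ form a variety of dimension $e(2s-e)-\binom e2$. With $t:=j-e$, the tuples spanning such a subspace therefore have codimension
\begin{equation*}
(2s-e)t+\binom e2=\binom j2+2t(s-e)-\binom t2 .
\end{equation*}
Since $s-e\ge t-1$, this is at least $\binom j2$.
\end{proof}

We estimate the dimension of the set of triples $((B_k),[c],[\nu])$ that violate Definition \ref{defn:test}. Put $\ve=0$ if $c_0\ne0$ and $\ve=1$ if $c_0=0$, so that $[c]$ varies in dimension $m-\ve$. For fixed $c$, make a linear change of coordinates in $\g^{m+1}$ which replaces one $B_k$ with $c_k\ne0$ by $X:=B(c)$, taking $k=0$ when $c_0\ne0$. Then $[X,\nu]\in\C\nu$. The other $m$ vectors are pairwise orthogonal for $\omega_\nu$, and $m-\ve$ of them lie in the hyperplane $\nu^\perp$.

Suppose first that $\nu$ is not nilpotent. By (b) we have $[X,\nu]=0$, so by (a) the pair $(X,[\nu])$ varies in dimension at most $d+r-1$. Also $\nu\notin[\g,\nu]=\g_\nu^\perp$, so $\nu^\perp$ maps onto the symplectic space $\g/\g_\nu$. By (c), Lemma \ref{lem:isotropic} applies to $j:=\min\{m,r+1\}$ of the vectors. Their orthogonality imposes a further codimension of at least $\binom j2\ge r$. These triples thus have dimension at most
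\begin{equation*}
(m-\ve)+(d+r-1)+md-(m-\ve)-r=(m+1)d-1 .
\end{equation*}

Suppose next that $\nu$ is nilpotent. For $\nu$ in an orbit of dimension $2s$, the vector $X$ varies in dimension at most $d-2s+1$. By (b), the pair $(X,[\nu])$ varies in dimension at most $d$. The restriction of $\omega_\nu$ to $\nu^\perp$ has rank at least $2s-2>0$, so orthogonality imposes at least one further condition. These triples have dimension at most
\begin{equation*}
(m-\ve)+d+md-(m-\ve)-1=(m+1)d-1 .
\end{equation*}
In both cases the projection to $\g^{m+1}$ has positive codimension.
\end{proof}

\begin{remark}
The systems in (i) may well have abnormal controls. If $m<r$, then for each constant $u$ there is $\mu\ne0$ with $\mu\circ\ad_{B(1,u)}=0$ and $\mu(B_k)=0$ for $k\ge1$, and so $\mu\circ D_u=0$. For example, $SU(7)$ has dimension $48$ and rank $6$. With four inputs, almost every system on this group passes the test, although every constant control is abnormal on every horizon.
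\end{remark}

For $G=SU(N)$, the curve $g_u^{-1}$ is the propagator of a closed $N$-level quantum system, and a local maximum of the gate fidelity which is not global is called a trap. Absence of traps has been proved for two-level systems \cite{pechen} and trapping examples are given in \cite{fouquieres}. A genericity argument was proposed in \cite{russell} and contested in \cite{zhdanov}. The following holds for every final time.

\begin{corollary}
Let $G=SU(N)$ and suppose that the second-order Hautus test holds, as it does for almost every system when $m(m-1)/2\ge N-1$. For every $T>0$ and $w\in SU(N)$, each local maximizer of $u\mapsto|\tr(w^{-1}E(u))|$ on $L^2$ or on $L^\infty$ has the maximal value $N$. The same is true of local maximizers on $\cU$ with $\|\s u\|\le M$, if the mesh is at most $h_*(T,M)$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:penalty}(ii), the matrix $w^{-1}E(u)$ is a local maximizer of $|\tr|$ on $SU(N)$, and hence on $U(N)$. Multiply it by a phase so that its trace is real and nonnegative. It is then a local maximizer of $\operatorname{Re}\tr$. Rotating one eigenvalue at a time shows that every eigenvalue equals one.
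\end{proof}

\section{Discrete-Time Maximum Principle in Normal Form}
\label{sec:pmp}

Let $\ell,L:G\to[0,\infty)$ be $C^2$-smooth. We minimize the cost of energy type
\begin{equation}\label{eq:cost}
J(\s u):=\ell(g_n)+\sum_{i=0}^{n-1}h_i\Big(\frac12|u_i|^2+L(g_i)\Big)
\end{equation}
over $\s u\in\cU$, subject to \eqref{eq:update} and $g_n\in S$. We denote the optimal value by $\operatorname{val}(S)$, and the limiting normal cone to $S$ by $N_S^L$.

\begin{theorem}\label{thm:pmp}
Suppose that the second-order Hautus test holds, and let $T,R>0$. There are $\kappa,h_*>0$ such that, for every partition of mesh at most $h_*$ and every closed $S\subset G$ with $\operatorname{val}(S)\le R$, the following hold.
\begin{enumerate}
\item[(i)] The optimal controls are exactly the minimizers of $J+\kappa\,d_S\circ E$ on $\cU$.
\item[(ii)] The value is calm: for every nonempty closed $S'\subset G$,
\begin{equation*}
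\operatorname{val}(S')\ge\operatorname{val}(S)-\kappa\sup_{g\in S'}d_S(g).
\end{equation*}
\item[(iii)] Each optimal control has costates $p_i\in T_{g_i}^*G$ and a multiplier $\zeta\in N_S^L(g_n)$ with $|\zeta|\le\kappa$ such that
\begin{align*}
-p_n&=d\ell(g_n)+\zeta,\\
p_i&=-h_i\,dL(g_i)+D_gF_i(g_i,u_i)^*p_{i+1}&&(1\le i\le n-1),\\
h_iu_i&=D_uF_i(g_i,u_i)^*p_{i+1}&&(0\le i\le n-1).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $M:=\sqrt{2R}$ and take $\Delta,h_*$ from Theorem \ref{thm:decrease}. For $\|u\|\le M$ the states $g_u(t)$ remain in a fixed compact set. The equation $\dot\gamma=\gamma Y_v$ shows that the first two derivatives of $u\mapsto g_u(t)$ are bounded on this ball, uniformly in $t$. Hence $\|dJ\|$ and $\|d^2J\|$ are bounded there by a constant $K$ which does not depend on the partition. Fix $\kappa>K/\Delta$.

The penalized cost is continuous and coercive on $\cU$, so it has a minimizer. Any minimizer satisfies $\frac12\|\s u\|^2\le\operatorname{val}(S)\le R$, and is therefore feasible by Theorem \ref{thm:penalty}(i). This proves (i). In particular, $J(\s u)+\kappa\,d_S(E(\s u))\ge\operatorname{val}(S)$ for all $\s u\in\cU$, and restricting to controls with $E(\s u)\in S'$ gives (ii).

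For (iii) we apply to the penalized cost the necessary conditions for critical controls of \cite[Section 2]{kipka-gupta}, which allow a locally Lipschitz terminal cost. With smooth running costs and unconstrained controls, they give the last two equations in (iii), together with
\begin{equation*}
-p_n\in\partial_L(\ell+\kappa d_S)(g_n)=d\ell(g_n)+\kappa\,\partial_Ld_S(g_n),
\end{equation*}
where $\partial_L$ is the limiting subdifferential. Since $g_n\in S$, every element of $\partial_Ld_S(g_n)$ lies in $N_S^L(g_n)$ and has norm at most one.
\end{proof}

\subsection{Discussion}

We close with the limits of these results. For real systems the tests are sufficient, and we do not claim that they are necessary, since a frozen mode which is complex or at infinity need not produce a real trajectory. Theorem \ref{thm:generic} leaves one value of $m$ undecided for each rank, and its second part concerns the test, not the conclusions of Theorem \ref{thm:pmp}. Control constraints and running state constraints are not treated in Sections \ref{sec:penalization} and \ref{sec:pmp}.

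Finally, our discrete-time results pass through continuous time, and Theorem \ref{thm:hautus} has no literal analogue for difference equations. In $\C^4$, let $\ker C=\operatorname{span}\{e_1,e_2\}$ and take any matrices with
\begin{equation*}
A_0e_1=e_2,\qquad A_0e_2=e_3,\qquad A_1e_1=e_4,\qquad A_1e_2=e_1 .
\end{equation*}
For $c\ne0$, no eigenvector of $A(c)$ lies in $\ker C$. Nevertheless, the system $x_{i+1}=A(\theta_i)x_i$ has the trajectory $e_1,e_2,e_1,e_2,\dots$ in $\ker C$ when the input alternates between $(1,0)$ and $(0,1)$.

\end{document}
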